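\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\per}{per}

\begin{document}

\title{Lower bounds for Clenshaw-type recurrences on real intervals and
application to root isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In real interval arithmetic, the Clenshaw algorithm overestimates the range of
a Chebyshev series of degree $n$ exponentially. Ledoux and Moroz avoid this with
complex discs or with a backward error bound. We determine what a change of
recurrence alone can achieve. Consider any linear recurrence that reads the
coefficients in Clenshaw's order, keeps a fixed number $d\ge2$ of real intervals,
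and whose steps have degrees adding up to $O(n)$. We prove that, for Gaussian
coefficients and most input intervals of inverse polynomial radius, it returns a
radius $\exp(\Omega(n^{1/\lfloor d/2\rfloor}))$ with probability close to $1$.
A block recurrence attains this exponent. Thus the growth is exponential with two
or three intervals, and superpolynomial with any fixed number. For recurrences
independent of the center of the interval, the same exponent gives the best
expected cost of the Ledoux--Moroz subdivision solver.
\end{abstract}

\section{Introduction}

Clenshaw's algorithm~\cite{C55} evaluates
\begin{equation}
  p(x)=\sum_{k=0}^n a_kT_k(x)
\end{equation}
through the relation $u_k=2xu_{k+1}-u_{k+2}+a_k$. It is an instance, with $d=2$,
of the scheme
\begin{equation}\label{eq:rec}
  \begin{cases}
    v_{n+1}=0\in\R^d\\
    v_k=A_kv_{k+1}+a_kb_k & \text{for } n\ge k\ge0\\
    p(x)=c\,v_0,
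  \end{cases}
\end{equation}
where the matrices $A_k$, the columns $b_k$ and the row $c$ depend on $x$ but not
on~$p$.

Ledoux and Moroz~\cite{LM19} observed that when $x$ is an interval of center $a$
and radius $r$, the radius of the result can be exponential in $n$, both for
Clenshaw's recurrence and for Reinsch's variant~\cite{G69,O77}. They then gave
two remedies. The first extends Reinsch's recurrence with constants depending on
$a$, and encloses one variable in a complex disc. The second rests on a backward
error identity, and returns a radius $O(n^2r\|p\|_1)$, where
$\|p\|_1=\sum|a_k|$. Neither is a plain evaluation of~\eqref{eq:rec} on real
intervals. One may ask whether a better recurrence would have been enough.
Example~\ref{ex:block} shows that the choice matters.

\begin{example}\label{ex:block}
Let $x=\cos\theta$ and $z=e^{\ii\theta}$, so that $p(x)$ is the real part of
$\sum a_kz^k$. Run Horner's rule with one interval for the real part and one for
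the imaginary part. Each rotation by $z$ multiplies the sum of their radii by
$|\cos\theta|+|\sin\theta|$. Now cut the coefficients into $q\approx\sqrt n$
blocks of length $q$, use Horner's rule in $z$ inside each block, and combine the
blocks by Horner's rule in $z^q$. This needs four intervals, and the degrees of
the multipliers still add up to $O(n)$. But no error goes through more than $2q$
rotations, so the loss is only $2^{O(\sqrt n)}$.
\end{example}

This growth is the wrapping effect~\cite{M66,N93}. For a constant matrix $A$ it
is governed by the spectral radius of $|A|$. Hashemi~\cite{H19} and Aurentz and
Hashemi~\cite{AH} use this criterion for Chebyshev series, and remove the growth
by passing to complex arithmetic. Xie and Alanwar~\cite{XA26} compare boxes and
discs on a given linear recurrence. Grouping steps to reduce wrapping, as in
Example~\ref{ex:block}, goes back to Gambill and Skeel~\cite{GS88} and to K\"uhn's
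cascade~\cite{K98}. These works analyze given recurrences or given enclosure
methods. We know of no earlier lower bound in which the recurrence can be chosen
freely, with a different matrix at each step.

The main result, Theorem~\ref{thm:lower}, is such a bound. If $d$ is fixed and the
degrees of the steps add up to $O(n)$, then for most centers and most Gaussian
polynomials the radius is at least
$r^d\exp(\Omega(n^{1/\lfloor d/2\rfloor}))$. The matrices may depend on the
center, and no rounding error is involved. Theorem~\ref{thm:upper} shows that
Algorithm~\ref{alg:block}, which iterates Example~\ref{ex:block}, attains the
exponent $1/\lfloor d/2\rfloor$. So the exponent improves only when intervals are
added in pairs. In Section~\ref{sec:solve} both bounds are transferred to the
solver of~\cite{LM19}, for recurrences that do not depend on the center.

\section{Evaluation of Chebyshev polynomials on boxes}

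\subsection{Recurrences and their radius}

Write $x=\cos\theta$ and $a=\cos\omega$ with $\theta,\omega\in[0,\pi]$, and let
$z=e^{\ii\theta}$. A \emph{recurrence of dimension $d$} is a
scheme~\eqref{eq:rec}, valid for all $a_0,\dots,a_n$, whose entries are quotients
of real polynomials in $\cos\theta,\sin\theta,\cos\omega,\sin\omega$. The entries
of $A_k$ and $b_k$ are given over a common denominator. Let $\delta_k$ be the
least positive integer that bounds the total degrees of this denominator and of
the numerators. The \emph{degree} of the recurrence is $\sum_k\delta_k$. Its real
constants are arbitrary, and may depend on $n$ and $r$.

The recurrences of Clenshaw and Reinsch have dimension $2$ and degree $O(n)$. The
complex recurrence of~\cite[Section~2.1]{LM19}, written in real coordinates, has
dimension $3$ and degree $O(n)$. More generally, take a program that reads
$a_n,\dots,a_0$ in turn and keeps $d$ numbers from one reading to the next. If it
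performs $O(n)$ additions and multiplications by constants, $x$, $a$,
$\sqrt{1-x^2}$ or $\sqrt{1-a^2}$, then it defines a recurrence of dimension $d$
and degree $O(n)$.

A \emph{box} is a product of $d$ compact intervals. Let
$I=[a-r,a+r]\cap[-1,1]$ and $X_{n+1}=\{0\}$. Let $X_k$ be the smallest box
containing $A_kv+a_kb_k$ for all $x\in I$ and $v\in X_{k+1}$. We denote by
$\rad(p,a,r)$ the radius of the smallest interval containing $cv$ for all
$x\in I$ and $v\in X_0$. It is infinite by convention if a denominator vanishes
on $I$. By the inclusion property, any evaluation of the recurrence in real
interval arithmetic returns at least this radius.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $D\ge1$ be integers, $L=\lfloor d/2\rfloor$, $0<\eta<1$ and
$0<r\le1$. Assume that
\[
  K=\left\lfloor\frac{\eta^8\,n^{1/L}}{2^{64d}D^3}\right\rfloor\ge1 .
\]
Consider a recurrence of dimension $d$ and degree at most $Dn$, and let
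$a_0,\dots,a_n$ be independent standard normal variables. Then for every
$\omega\in[0,\pi]$ outside a set of measure at most $\eta\pi$, we have with
probability at least $1-\eta$
\[
  \rad(p,\cos\omega,r)\ \ge\ \frac{\eta\,r^d}{(21nd)^{d+1}}\;2^{K/2}.
\]
\end{theorem}

\begin{remark}
The constants are not optimized. Since $\eta$ is arbitrary, switching among a
bounded number of recurrences according to the center does not avoid the bound.
Some hypothesis on the degree is needed: $v_k=v_{k+1}+a_kT_k(x)$ has no wrapping,
and has degree $\Theta(n^2)$. The theorem does not apply to programs that reach
such degrees cheaply, for instance by doubling formulas or by Lohner's moving
frames~\cite{L01}.
\end{remark}

For $k\le j$, let $w_{k,j}=A_k\cdots A_{j-1}b_j$ and
$\phi_k=cA_0\cdots A_{k-1}$. Then
\begin{equation}\label{eq:w}
  v_k=\sum_{j\ge k}a_jw_{k,j}
  \qquad\text{and}\qquad
  \phi_kw_{k,j}=\cos j\theta .
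\end{equation}
By analyticity this holds at all real $(\theta,\omega)$ where no denominator
vanishes. At such a point, a \emph{chain} is a sequence of boxes $B_n,\dots,B_0$
centered at $0$ with $A_kB_{k+1}\subset B_k$. A chain is \emph{$\sigma$-seeded}
if for each $0<k<n-d$ there is $\alpha\in\R^{d+1}$ such that
\begin{equation}\label{eq:seed}
  \sum_{j=0}^d\alpha_jw_{k,k+j}\in B_k
  \qquad\text{and}\qquad
  \Big|\sum_{j=0}^d\alpha_jz^j\Big|\ge\sigma .
\end{equation}
The point is \emph{$G$-expanding} if $\max cB_0\ge G\sigma$ for every $\sigma>0$
and every $\sigma$-seeded chain. This condition is semialgebraic in the sines and
cosines, hence measurable.

We study it on the lines $\omega=\theta+\tau$. Call $\tau\in[-1,1]$
\emph{admissible} if no denominator vanishes identically on this line. Only
finitely many $\tau$ are not admissible.

\begin{proposition}\label{prop:expand}
Consider a recurrence of dimension $d$ and degree at most $Dn$. Let $1/\kappa$
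and $K$ be positive integers with $K\le\kappa^8n^{1/L}/(2^{36d}D^3)$, and let
$\tau$ be admissible. If $\theta$ is uniform in $[0,2\pi]$, then
$(\theta,\theta+\tau)$ is $2^{K/2}$-expanding with probability at least
$1-8\kappa$.
\end{proposition}

The proof takes the next two subsections. We first show that every recurrence
stores, in some form, the complex sums $\sum a_jz^j$. This turns a chain of boxes
into nested polygons. The polygons must grow on any stretch of steps where the
reachable states have the same dimension at two different time scales. Such
growth accumulates unless two further dimensions are available, and this yields
the exponent $1/L$. Section~\ref{sec:seed} then shows that an interval input
provides the seeds.

\subsection{Analysis of the error polygons}

Until the end of Section~\ref{sec:rank} we are in the setting of
Proposition~\ref{prop:expand}, and we substitute $\omega=\theta+\tau$. Numerators
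and denominators become real trigonometric polynomials in $\theta$. Set
\begin{gather*}
  \varepsilon=\kappa4^{-d},\qquad H=4D\,8^L,\qquad
  t=6\varepsilon^{-3},\qquad S=17dH/\varepsilon,\\
  C=(2t+1)S,\qquad m_i=2(8KC^2)^i .
\end{gather*}
All of these except $\varepsilon$ are integers. We have
$C\le221\,dH\varepsilon^{-4}\le2^{15.5d}D\kappa^{-4}$, hence
$128dDC^2\le2^{36d}D^3\kappa^{-8}$. Therefore $8KC^2\le n^{1/L}/(16dD)$ and
$m_L\le n/(8dD)$.

A \emph{window} $W$ is a set of consecutive indices. Let
$\delta(W)=\sum_{k\in W}\delta_k$, so that $\delta(W)\ge|W|$. We say that $W$ is
\emph{$h$-light} if $\delta(W)\le h|W|$. The open interval $(n/2,n)$ contains at
least $n/(4m_L)$ disjoint windows of length $m_L$. One of them is $4D$-light, and
we call it $W_0$. It satisfies
\begin{equation}\label{eq:W0}
  d\,\delta(W_0)\le n/2<\min W_0 .
\end{equation}
All windows below are contained in $W_0$. Let $Q_W$ be the product of the
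denominators of the steps in $W$. For $k\le j$ in $W$, the entries of
$Q_Ww_{k,j}$ are trigonometric polynomials of degree at most $\delta(W)$.

Call $\theta$ \emph{generic} if it is not a zero of $\sin\theta$, of a
denominator, or of a minor of a matrix $(w_{k,j})_{j\ge k}$ that is not
identically zero. This excludes finitely many values. For generic $\theta$ and
$k\in W$, define
\[
  R_k(W)=\operatorname{span}\{w_{k,j}: j\in W,\ j\ge k\}\subset\R^d,
  \qquad
  \rk W=\max_{k\in W}\dim R_k(W).
\]
These dimensions, and the sets of indices that give a basis, are the same for all
generic $\theta$. If $V\subset W$ then $\rk V\le\rk W$. Bounding memory by such a
rank is a classical idea, used for branching programs by Nisan~\cite{N91}.

\begin{lemma}\label{lem:ell}
For generic $\theta$ and $k\in W_0$, there is an $\R$-linear map
$\ell_k:R_k(W_0)\to\mathbb C$ with $\ell_k(w_{k,j})=z^j$ for all $j\ge k$ in
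$W_0$.
\end{lemma}
\begin{proof}
Choose a basis $(w_{k,j})_{j\in J}$ and define $\ell_k$ on it by this formula.
For another index $j'$, Cramer's rule gives an identity
$\Delta w_{k,j'}=\sum_{j\in J}\lambda_jw_{k,j}$. Here $\Delta$ and the $\lambda_j$
are, up to sign, minors of the matrix $(Q_{W_0}w_{k,j})_j$. They are real
trigonometric polynomials of degree at most $d\,\delta(W_0)$, and $\Delta$ is
nonzero at generic points.

Apply $\phi_k$ to the identity. By~\eqref{eq:w}, the Laurent polynomial
$F=\Delta z^{j'}-\sum_j\lambda_jz^j$ has zero real part on the unit circle.
By~\eqref{eq:W0}, it contains only positive powers of $z$. Hence $F=0$, which
gives $\ell_k(w_{k,j'})=z^{j'}$.\qed
\end{proof}

Given a chain at a generic $\theta$, and $k\in W$, define
\[
  P_k(W)=\ell_k\big(B_k\cap R_k(W)\big).
\]
This is a convex polygon symmetric about $0$, possibly a segment or a point. A
segment counts as its own edge, and its perimeter is twice its length. On the
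vectors $w_{k,j}$ we check that $\ell_kA_k=\ell_{k+1}$ and
$\phi_k=\operatorname{Re}\ell_k$. Therefore, whenever the terms are defined,
\begin{equation}\label{eq:nested}
  \begin{gathered}
  P_{k+1}(W)\subset P_k(W),\qquad
  \operatorname{Re}P_k(W)\subset cB_0,\\
  P_k(V)\subset P_k(W)\quad\text{if }V\subset W .
  \end{gathered}
\end{equation}
The boxes may depend on $\theta$ in a complicated way. However, the possible edge
directions of the polygons do not depend on the boxes.

\begin{lemma}\label{lem:edges}
For $k\in W$ there is a set $\mathcal F_k(W)$ of at most $2^d$ nonzero
polynomials, with exponents in $[k-d\,\delta(W),k+d\,\delta(W)]$, with the
following property. For every generic $\theta$ and every chain, each edge of
$P_k(W)$ is parallel to a nonzero number $f(z)$ with $f\in\mathcal F_k(W)$.
\end{lemma}
\begin{proof}
Let $\varrho=\dim R_k(W)$, and let $M$ be a $d\times\varrho$ matrix whose columns
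$(Q_Ww_{k,j})_{j\in J}$ form a basis of $R_k(W)$. The preimage of an edge of
$P_k(W)$ is a face of the polytope $B_k\cap R_k(W)$. This face has an edge on
which $\ell_k$ is not constant. The direction of that edge is the line of
$R_k(W)$ cut out by the vanishing of some coordinates, namely those whose
constraint is tight along the edge.

This line is spanned by $M\lambda$, where $\lambda$ is the vector of signed
maximal minors of some $\varrho-1$ rows of $M$ (with $\lambda=1$ if $\varrho=1$).
Its image under $\ell_k$ is spanned by $f=\sum_{j\in J}\lambda_jz^j$, since $Q_W$
is real. Each $\lambda_j$ has degree at most $(d-1)\delta(W)$, and
$0\le j-k\le\delta(W)$. There are at most $2^d$ choices of rows.\qed
\end{proof}

The next two lemmas show that directions at distant steps are rarely close, and
that this forces the polygons to grow. Angles between lines are taken in
$[0,\pi/2]$, and all discs are centered at $0$.

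\begin{lemma}\label{lem:angle}
Let $f,g$ be nonzero polynomials with exponents in $[k-h,k+h]$ and $[k'-h,k'+h]$,
where $h$ and $s=k-k'$ are positive integers. The probability that $f(z)$ and
$g(z)$ span lines at an angle less than $\varepsilon$ is at most
$\varepsilon+16h/s$.
\end{lemma}
\begin{proof}
We may assume $s>16h$. On the unit circle, $f\overline g=z^{s'}F(z)$, where
$s'=s-2h\ge s/2$ and $F$ is a polynomial of degree at most $4h$. Modulo $\pi$, the
argument of $F(e^{\ii\theta})$ has a smooth determination $\beta(\theta)$. A root
$\zeta$ of $F$ contributes
\[
  \frac12+\frac{1-|\zeta|^2}{2|z-\zeta|^2}
\]
to $\beta'$. By the Poisson integral, this term has $L^1$ norm at most $2\pi$.
Hence $\int_0^{2\pi}|\beta'|\le8\pi h$.

Let $\psi=s'\theta+\beta$, and let $\chi$ be the indicator function of
$\pi\mathbb Z+(-\varepsilon,\varepsilon)$. Since $\psi(2\pi)-\psi(0)$ is a
multiple of $\pi$, we have
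$\int_0^{2\pi}\chi(\psi)\psi'=\frac{2\varepsilon}\pi(\psi(2\pi)-\psi(0))$. Thus
\[
  s'\int_0^{2\pi}\chi(\psi)
  =\int_0^{2\pi}\chi(\psi)(\psi'-\beta')
  \le\frac{2\varepsilon}\pi(2\pi s'+8\pi h)+8\pi h .
\]
Dividing by $2\pi s'$ bounds the probability by $\varepsilon+8h/s'$.\qed
\end{proof}

\begin{lemma}\label{lem:wrap}
Let $\{0\}\ne P\subset P'$ be convex polygons symmetric about $0$. Suppose that
each edge of $P$ makes an angle at least $\varepsilon$ with each edge of $P'$.
Then $\per P'\ge\per P/\cos\varepsilon$, and $P'$ contains the disc of radius
$\frac14\sin\varepsilon\,\per P$.
\end{lemma}
\begin{proof}
Write $P$ as a Minkowski sum of segments $[-g_j,g_j]$ parallel to its edges, so
that $\per P=4\sum|g_j|$. Let $Z_j$ be the rhombus with vertices $\pm g_j$ and
$\pm\ii g_j\tan\varepsilon$. Let $\nu$ be a unit normal to an edge of $P'$, and
let $\varphi\ge\varepsilon$ be the angle of this edge with $g_j$. The support
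function of $Z_j$ at $\nu$ equals
\[
  |g_j|\max(\sin\varphi,\ \tan\varepsilon\cos\varphi)=|g_j|\sin\varphi,
\]
which is also that of $[-g_j,g_j]$. So $\sum Z_j$ and $P$ have the same support
function at every edge normal of $P'$.

The hypothesis prevents $P'$ from being a segment, so these normals define $P'$,
and $\sum Z_j\subset P'$. Finally, $Z_j$ has perimeter $4|g_j|/\cos\varepsilon$
and contains the disc of radius $|g_j|\sin\varepsilon$. Both quantities add under
Minkowski sums.\qed
\end{proof}

\subsection{Rank analysis}\label{sec:rank}

A window $W$ is a \emph{plateau} if it contains $C$ disjoint $H$-light windows of
equal length, all of rank $\rk W$.

\begin{lemma}\label{lem:plateau}
A plateau $W$ contains indices $k>k'$, with $k+d\in W$ and $\dim R_k(W)=\rk W$,
such that the following holds with probability at least $1-4\kappa$. For every
chain and every $\zeta\in P_k(W)$, the polygon $P_{k'}(W)$ contains the disc of
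radius $3|\zeta|$.
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_C$ be the subwindows, listed by decreasing indices, and let $m$
be their length. For $1\le i\le2t+1$, choose $k_i\in V_{iS}$ with
$\dim R_{k_i}(V_{iS})=\rk W$. Comparing dimensions gives
$R_{k_i}(W)=R_{k_i}(V_{iS})$, and so
\[
  P_{k_i}(W)=P_{k_i}(V_{iS}).
\]
The edge directions of this polygon are thus given by
$\mathcal F_i=\mathcal F_{k_i}(V_{iS})$, whose exponents lie within $h=dHm$ of
$k_i$. Take $k=k_1$ and $k'=k_{2t+1}$. Since $S>d$, we have $k+d\in W$.

Call $i\le2t$ \emph{good} if all nonzero values $f(z)$ and $g(z)$, with
$f\in\mathcal F_i$ and $g\in\mathcal F_{i+1}$, span lines at an angle at least
$\varepsilon$. We have $k_i-k_{i+1}\ge(S-1)m\ge16h/\varepsilon$. By
Lemma~\ref{lem:angle}, a given $i$ fails to be good with probability at most
$4^d\cdot2\varepsilon=2\kappa$. By Markov's inequality, at least $t$ values of
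$i$ are good with probability at least $1-4\kappa$.

Assume this, and let $0\ne\zeta\in P_k(W)$. Then $\per P_k(W)\ge4|\zeta|$. The
polygons are nested by~\eqref{eq:nested}. Apply the perimeter bound of
Lemma~\ref{lem:wrap} at the first $t-1$ good values, and the disc bound at the
next one. As $\cos\varepsilon\le\exp(-\varepsilon^2/2)$, we obtain in $P_{k'}(W)$
a disc of radius
\[
  |\zeta|\tan\varepsilon\,(\cos\varepsilon)^{-t}
  \ \ge\ |\zeta|\,\varepsilon\cdot t\varepsilon^2/2\ =\ 3|\zeta| ,
\]
as claimed.\qed
\end{proof}

\begin{lemma}\label{lem:many}
Some window $W\subset W_0$ contains $K$ disjoint plateaus, each of rank at least
$\rk W-1$.
\end{lemma}
\begin{proof}
Suppose not, and let $H_i=H/8^i$. We show by induction on $0\le i\le L$ that every
$H_i$-light window of length $m_i$ has rank at least $2i+2$. For $i=L$ this gives
$\rk W_0\ge2L+2>d$, a contradiction.

For $i=0$ the window is $\{k,k+1\}$. The vectors $w_{k,k}$ and $w_{k,k+1}$ are
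independent, because their images $z^k$ and $z^{k+1}$ under $\ell_k$ are
independent over $\R$.

Let $i\ge1$, and suppose that $W$ is $H_i$-light, of length $m_i$ and of rank at
most $2i+1$. When an $h$-light window is cut into equal pieces, at least half of
them are $2h$-light. We use this three times.
\begin{enumerate}
\item Cut $W$ into $2K$ pieces, and keep $K$ that are $2H_i$-light.
\item Cut each of these into $2C$ pieces, and keep $C$ that are $4H_i$-light.
\item Cut each of those into $2C$ pieces, and keep $C$ that are $8H_i$-light.
\end{enumerate}
All kept windows are $H$-light. Those of the third generation are
$H_{i-1}$-light and have length $m_{i-1}$, so their rank is at least $2i$. Hence
every kept window has rank $2i$ or $2i+1$.

Consider a window $V$ of the first generation. If one of its kept pieces has rank
$2i$, then so do all kept pieces of that piece, which is therefore a plateau.
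Otherwise the $C$ kept pieces of $V$ have rank $2i+1$, and $V$ is a plateau. So
$W$ contains $K$ disjoint plateaus of rank at least $2i\ge\rk W-1$, contrary to
our assumption.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:expand}]
Take $W$ and its $K$ plateaus from Lemma~\ref{lem:many}. They do not depend on
$\theta$. By Markov's inequality, with probability at least $1-8\kappa$, the
conclusion of Lemma~\ref{lem:plateau} holds for at least $K/2$ of them. Fix such a
generic $\theta$ and a $\sigma$-seeded chain, and go through these plateaus by
decreasing indices.

For the first plateau $V$, with indices $k>k'$, the vector in~\eqref{eq:seed} lies
in $B_k\cap R_k(V)$. Its image under $\ell_k$ has modulus at least $\sigma$. So
$P_{k'}(W)$ contains the disc of radius $3\sigma$.

Let $V$ be a later plateau, with indices $k>k'$, and suppose that the previous one
gave a disc of radius $\rho$. By~\eqref{eq:nested} this disc lies in $P_k(W)$.
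Choose $y,y'\in B_k\cap R_k(W)$ with $\ell_k(y)=\rho$ and $\ell_k(y')=\ii\rho$.
The subspace $R_k(V)$ has codimension at most one in $R_k(W)$. It therefore
contains a vector $\lambda y+\lambda'y'$ with $|\lambda|+|\lambda'|=1$. This
vector lies in $B_k$, and its image has modulus at least $\rho/\sqrt2$. By
Lemma~\ref{lem:plateau} and~\eqref{eq:nested}, $P_{k'}(W)$ contains the disc of
radius $3\rho/\sqrt2\ge2\rho$.

After the last plateau the radius is at least $2^{K/2}\sigma$.
By~\eqref{eq:nested}, the real part of this disc lies in $cB_0$.\qed
\end{proof}

\subsection{Analysis of the initial errors}\label{sec:seed}

In view of Section~\ref{sec:solve}, we allow any jointly Gaussian coefficients
such that
\begin{equation}\label{eq:var}
  \operatorname{Var}\Big(\sum_{j=0}^n\lambda_ja_j\Big)\ge\sum_{0<j<n}\lambda_j^2
  \qquad\text{for all }\lambda\in\R^{n+1}.
\end{equation}

\begin{lemma}\label{lem:seed}
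Fix $a=\cos\omega$, $0<r\le1$ and $0<\xi<1$. Suppose that the set of
$\theta\in[0,\pi]$ such that $\cos\theta\in I$ and $(\theta,\omega)$ is
$G$-expanding has measure at least $r/2$. Under~\eqref{eq:var}, we have with
probability at least $1-\xi$
\[
  \rad(p,a,r)\ge\xi\,(21nd)^{-d-1}r^d\,G .
\]
\end{lemma}
\begin{proof}
We may assume that no denominator vanishes on $I$. For $0<k<n-d$, the $d+1$
vectors $w_{k,k},\dots,w_{k,k+d}$ are dependent at $x=a$. Choose a Euclidean unit
vector $\alpha^k$ with
\[
  \sum_{j=0}^d\alpha^k_jw_{k,k+j}(\omega,\omega)=0,
  \qquad\text{and let}\qquad
  F_k(z)=\sum_{j=0}^d\alpha^k_jz^j .
\]
The $F_k$ have at most $nd$ roots in all. Let $\gamma=r/(7nd)$. The angles
$\theta$ for which $z$ is within $\gamma$ of a root have measure at most
$\pi nd\gamma<r/2$. Fix a $\theta$ in the set of the statement that is not among
them. Each root $\zeta$ satisfies
$1+|\zeta|\le2+|z-\zeta|\le3|z-\zeta|/\gamma$. If $\lambda$ is the leading
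coefficient of $F_k$, then
$1\le\sum_j|\alpha^k_j|\le|\lambda|\prod_\zeta(1+|\zeta|)$, where $\zeta$ runs
over the roots of $F_k$. Hence $|F_k(z)|\ge(\gamma/3)^d$.

The boxes $B_k=\frac12(X_k-X_k)$ form a chain at $(\theta,\omega)$, and
$\rad(p,a,r)\ge\max cB_0$. Let
$\widetilde w_{k,j}=w_{k,j}(\theta,\omega)-w_{k,j}(\omega,\omega)$. Since $X_k$
contains the values of $v_k$ at $\cos\theta$ and at $a$, the vector
$y_k=\sum_{j\ge k}a_j\widetilde w_{k,j}$ lies in $2B_k$. We compare it with the
deterministic vector
\[
  g_k=\sum_{j=0}^d\alpha^k_jw_{k,k+j}(\theta,\omega)
     =\sum_{j=0}^d\alpha^k_j\widetilde w_{k,k+j}.
\]
By~\eqref{eq:var} and the Cauchy--Schwarz inequality, the coordinate $y_{k,i}$ is
Gaussian with standard deviation at least $|g_{k,i}|$. So for $\mu=\xi/(nd)$, the
event $|y_{k,i}|<\mu|g_{k,i}|$ has probability at most $\mu$.

With probability at least $1-\xi$, none of these events occurs. Then
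$\frac\mu2g_k\in B_k$ for every $0<k<n-d$, because $B_k$ is a box centered at $0$.
The chain is thus $\sigma$-seeded with $\sigma=\frac\mu2(\gamma/3)^d$, and
$\max cB_0\ge G\sigma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Let $1/\kappa=\lceil64/\eta\rceil$. Then
$\kappa^8\ge2^{-56}\eta^8\ge2^{-28d}\eta^8$, so Proposition~\ref{prop:expand}
applies to $K$. Integrate over $\tau\in[-r,r]$. The points of $[0,\pi]^2$ with
$|\theta-\omega|\le r$ that are not $2^{K/2}$-expanding form a set of area at most
$32\pi\kappa r$. Its section at $\omega$ has measure at most $r/2$, except for a
set of $\omega$ of measure at most $64\pi\kappa\le\eta\pi$.

For every $\omega$, the angles $\theta\in[0,\pi]$ with $|\theta-\omega|\le r$ have
measure at least $r$ and satisfy $\cos\theta\in I$. So outside the exceptional
set, Lemma~\ref{lem:seed} applies with $\xi=\eta$.\qed
\end{proof}

\subsection{Block evaluation}

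We now iterate Example~\ref{ex:block} over $L$ levels, following the idea
of~\cite{GS88,K98}. To avoid square roots and to get a bound that is uniform near
$\pm1$, we replace $z$ by the matrix
\[
  N=\begin{pmatrix}x&x^2-1\\1&x\end{pmatrix},
  \qquad\text{for which}\qquad
  N^m=\begin{pmatrix}T_m&(x^2-1)U_{m-1}\\U_{m-1}&T_m\end{pmatrix}.
\]
Here the $U_m$ are the Chebyshev polynomials of the second kind.
Algorithm~\ref{alg:block} is run in exact midpoint--radius arithmetic on real
intervals.

\begin{algorithm}
\caption{Block evaluation with at most $2L$ real intervals of state}
\label{alg:block}
\begin{algorithmic}
\Function{BlockClenshaw}{$(a_0,\dots,a_n)$, $a$, $r$, $L$}
  \State $q\gets\lceil(n+1)^{1/L}\rceil$
  \State decrease $L$, if needed, so that $q^{L-1}\le n<q^L$
  \State enclose $N^{q^i}$ on $[a-r,a+r]$ by binary powering, for $0\le i<L$
  \State $y_1,\dots,y_L\gets(0,0)^T$
  \For{$k$ in $n,n-1,\dots,0$}
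    \State $y_0\gets(a_k,0)^T$, \ $i\gets0$
    \While{$i<L$ and $q^i$ divides $k$}
      \State $y_{i+1}\gets N^{q^i}y_{i+1}+y_i$
      \State $y_i\gets(0,0)^T$, \ $i\gets i+1$
    \EndWhile
  \EndFor
  \State \Return the first coordinate of $y_L$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $n,L\ge1$ and $q=\lceil(n+1)^{1/L}\rceil$. Algorithm~\ref{alg:block}
evaluates, in $O(n)$ operations, a recurrence of dimension at most $2L$ and degree
at most $4Ln$ that does not depend on the center. For $a\in[-1,1]$ and
$r\le1/(4n^6)$, it returns an enclosure of $p(I)$ with center $p(a)$ and radius at
most
\[
  8n^6\,3^{Lq}\,r\,\|p\|_1 .
\]
\end{theorem}
\begin{proof}
We may assume $q^{L-1}\le n<q^L$. By induction, just after $y_{i+1}$ is updated at
step $k$, it equals $\sum_ja_jN^{j-k}(1,0)^T$. The sum is over the indices
$k\le j\le n$ with $\lfloor j/q^{i+1}\rfloor=\lfloor k/q^{i+1}\rfloor$. So the
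output is $p(x)$.

The state is $(y_1,\dots,y_L)$. The entries of step $k$ are constants or entries
of matrices $N^{q^i}$ with $q^i$ dividing $k$, and $N^{q^i}$ has degree at most
$2q^i$. The degree of the recurrence is thus at most
$\sum_{i<L}2q^i(n/q^i+1)\le4Ln$. There are $O(n)$ updates, and the powers cost
$O(\log^2n)$ operations.

Let $s=\max(\sqrt{1-a^2},1/n)$, and equip $\R^2$ with the norm
$\|(u,u')\|=|u|+s|u'|$. The induced matrix norm is
$\max(|M_{11}|+s|M_{21}|,\,|M_{12}|/s+|M_{22}|)$, so $M$ and $|M|$ have the same
norm. For $0\le m\le n$ we have $s|U_{m-1}(a)|\le1$, hence $\|N^m(a)\|\le2$. In
particular the center of each $y_i$ has norm at most $2\|p\|_1$.

The matrix of radii of $N$ has norm at most $4nr$. If two computed powers have
radii of norm at most $\rho\le1$, their product has radii of norm at most
$4\rho+\rho^2\le5\rho$. Each power takes at most $2\log_2n$ products. So all
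powers have radii of norm at most $\lambda=4n^6r\le1$.

Let $e_i$ be the largest norm of the radii of $y_i$ during the run, so that
$e_0=0$. An update changes the norm $\rho$ of the radii of $y_{i+1}$ to at most
$3\rho+2\lambda\|p\|_1+e_i$. The vector $y_{i+1}$ receives at most $q$ updates
without being reset. Hence
\[
  e_{i+1}+2\lambda\|p\|_1\le3^q\,(e_i+2\lambda\|p\|_1),
\]
and $e_L\le2\lambda\,3^{Lq}\|p\|_1$.\qed
\end{proof}

\begin{corollary}
Fix $\beta\ge7$ and let $r=n^{-\beta}$. For a recurrence, let $E$ be the supremum
of $\rad(p,a,r)/(r\|p\|_1)$ over $p\ne0$ and $a\in[-1,1]$.
\begin{enumerate}
\item For fixed $d\ge2$ and $D\ge2d$, the infimum of $E$ over the recurrences of
dimension $d$ and degree at most $Dn$ is
$\exp(\Theta(n^{1/\lfloor d/2\rfloor}))$.
\item Among recurrences of degree $n(\log n)^{O(1)}$, dimension
$\Omega(\sqrt{\log n})$ is necessary for $E=n^{O(1)}$, and dimension $O(\log n)$
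is sufficient.
\end{enumerate}
\end{corollary}
\begin{proof}
A recurrence can be padded with zero coordinates. The upper bounds then follow
from Theorem~\ref{thm:upper}, with $L=\lfloor d/2\rfloor$ and with
$L=\lceil\log_2(n+1)\rceil$ respectively.

For large $n$, a standard Gaussian polynomial satisfies $\|p\|_1\le n^2$ with
probability at least $3/4$. So Theorem~\ref{thm:lower} with $\eta=1/2$ gives
$\log_2E\ge K/2-O(d\log(nd))$. This proves the first claim. If
$d\le\frac18\sqrt{\log_2n}$ and $D=(\log n)^{O(1)}$, then
$K\ge2^{7\sqrt{\log_2n}}$ for large $n$, so $E$ is superpolynomial.\qed
\end{proof}

We leave open the gap between $\sqrt{\log n}$ and $\log n$ in the second claim.

\section{Application to root isolation}\label{sec:solve}

The solver of~\cite[Algorithm~3]{LM19} starts from $[-1,1]$. On an interval of
center $a$, it encloses $p$ and $p'$ in balls centered at $p(a)$ and $p'(a)$, and
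it bisects the interval when both balls contain $0$. The experiments
of~\cite{LM19} use independent standard normal coefficients, and we keep this
distribution. We say that the solver \emph{uses} a recurrence if its two balls
contain the intervals obtained by evaluating that recurrence on boxes, for the
Chebyshev coefficients of $p$ and of $p'$.

\begin{theorem}\label{thm:solve}
Fix $d\ge2$ and $D\ge1$, and let $L=\lfloor d/2\rfloor$. If the solver uses one
recurrence of dimension $d$ and degree at most $Dn$, independent of the center and
of the radius, then the expected number of intervals it visits is
$\exp(\Omega(n^{1/L}))$. With Algorithm~\ref{alg:block}, this expectation is
$\exp(O(n^{1/L}))$.
\end{theorem}
\begin{proof}
We first check that the coefficients $a'_j$ of $p'$ satisfy~\eqref{eq:var}. Given
$\lambda$, put $\mu_j=\lambda_j$ for $0<j<n$ and $\mu_j=0$ otherwise. The
polynomial $\sum\mu_jT_j$ has the primitive
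$\sum_{k=1}^n\frac{\mu_{k-1}-\mu_{k+1}}{2k}T_k$, whose coefficient vector has
Euclidean norm at most $\|\mu\|_2$. The linear form
$p\mapsto\sum\lambda_ja'_j$ takes the value $\|\mu\|_2^2$ on this primitive. So
its norm, which is its standard deviation, is at least $\|\mu\|_2$.

\emph{Lower bound.}
Apply Proposition~\ref{prop:expand} with $\tau=0$, $\kappa=1/128$ and the largest
allowed $K$, which is $\Theta(n^{1/L})$. Whether a point is $2^{K/2}$-expanding
now depends only on $x$. Since $|dx|\le|d\theta|$, the points of $[-1,1]$ that are
not expanding have measure at most $16\pi\kappa<1/2$. Call a dyadic interval
\emph{poor} if such points fill more than half of it. The maximal poor intervals
have disjoint interiors, so their total length is at most $1$.

Let $u=\lfloor K/(4d)\rfloor$. At least $2^{u-1}$ intervals of depth $u$ have no
poor ancestor. Fix one of them. Each of its $u$ strict ancestors has radius at
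least $2^{-u}$ and satisfies the hypothesis of Lemma~\ref{lem:seed}. Apply the
lemma to each ancestor, for $p$ and for $p'$, with $\xi=1/(8u)$. With probability
at least $3/4$, all $2u$ balls have radius at least
\[
  \frac{2^{K/4}}{8u\,(21nd)^{d+1}},
\]
which exceeds $n^4$ for large $n$. With probability at least $3/4$ we also have
$\|p\|_1\le n^2$, and then $|p|$ and $|p'|$ are at most $n^4$ on $[-1,1]$. If both
events occur, all the balls contain $0$ and the fixed interval is visited. The
expected number of visited intervals is therefore at least $2^{u-2}$.

\emph{Upper bound.}
The Chebyshev coefficients of $T_k'$ are nonnegative and add up to $k^2$, so
$\|p'\|_1\le n^2\|p\|_1$. Let $\Gamma=8n^83^{Lq}$. By Theorem~\ref{thm:upper}, an
interval of radius $r\le1/(4n^6)$ is bisected only if $|p(a)|$ and $|p'(a)|$ are
both at most $\Gamma r\|p\|_1$.

By convexity, the sixth moment of $\|p\|_1/(n+1)$ is at most $15$. So
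$\|p\|_1>(n+1)r^{-1/4}$ has probability at most $15r^{3/2}$. Given
$a_2,\dots,a_n$, the pair $(p(a),p'(a))$ is an affine image of $(a_0,a_1)$ with
determinant $1$, so its density is at most $1/(2\pi)$. The interval is thus
bisected with probability at most
\[
  \big(15+\Gamma^2(n+1)^2\big)\,r^{3/2}.
\]
There are $1/r$ dyadic intervals of radius $r$, and $O(n^6)$ in all of radius
larger than $1/(4n^6)$. Summing over the dyadic radii bounds the expectation by
$O(\Gamma^2n^2)=\exp(O(n^{1/L}))$.\qed
\end{proof}

In exact arithmetic, the last argument also applies to the backward error
algorithm of~\cite{LM19}, with $\Gamma=O(n^4)$. With that algorithm the solver has
polynomial expected cost, which none of the recurrences in
Theorem~\ref{thm:solve} can achieve.

\begin{thebibliography}{99}
\bibitem{AH} Aurentz, J.L., Hashemi, B.: The Laurent--Horner method for validated
evaluation of Chebyshev expansions. arXiv:2409.14952
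\bibitem{C55} Clenshaw, C.W.: A note on the summation of Chebyshev series. Math.
Tables Aids Comput. \textbf{9}, 118--120 (1955)
\bibitem{GS88} Gambill, T.N., Skeel, R.D.: Logarithmic reduction of the wrapping
effect with application to ordinary differential equations. SIAM J. Numer. Anal.
\textbf{25}, 153--162 (1988)
\bibitem{G69} Gentleman, W.M.: An error analysis of Goertzel's (Watt's) method for
computing Fourier coefficients. Comput. J. \textbf{12}(2) (1969)
\bibitem{H19} Hashemi, B.: Enclosing Chebyshev expansions in linear time. ACM
Trans. Math. Softw. \textbf{45}(3) (2019)
\bibitem{K98} K\"uhn, W.: Rigorously computed orbits of dynamical systems without
the wrapping effect. Computing \textbf{61}, 47--67 (1998)
\bibitem{LM19} Ledoux, V., Moroz, G.: Evaluation of Chebyshev polynomials on
intervals and application to root finding. arXiv:1912.05843 (2019)
\bibitem{L01} Lohner, R.: On the ubiquity of the wrapping effect in the
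computation of error bounds. In: Perspectives on Enclosure Methods, pp. 201--216.
Springer (2001)
\bibitem{M66} Moore, R.E.: Interval Analysis. Prentice-Hall (1966)
\bibitem{N93} Neumaier, A.: The wrapping effect, ellipsoid arithmetic, stability
and confidence regions. Computing Suppl. \textbf{9}, 175--190 (1993)
\bibitem{N91} Nisan, N.: Lower bounds for non-commutative computation. In: Proc.
23rd ACM Symposium on Theory of Computing, pp. 410--418 (1991)
\bibitem{O77} Oliver, J.: An error analysis of the modified Clenshaw method for
evaluating Chebyshev and Fourier series. J. Inst. Math. Appl. \textbf{20},
379--391 (1977)
\bibitem{XA26} Xie, P., Alanwar, A.: Interval bound propagation over unbounded
contexts: when the abstract domain matches the recurrence. arXiv:2611.39810 (2026)
\end{thebibliography}

\end{document}
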